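# Counting Without Locating: The Limiting Minimax Error for Enumerating Separated Sources with Large Sparse Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a large linear array can count sources when there are too few snapshots to locate them. The sources are uncorrelated, Gaussian and spectrally flat, with powers in a known interval $[1,\kappa]$, and the noise is white with known power. A minimum separation allows at most $G$ sources in the visible region. Suppose $N$ sensors collect $K=N^{\alpha}$ observations and $G=N^{\beta}$, where $\beta>1$ and $0<\alpha<2\beta-2$. Put $\xi=\beta/(2\beta-2-\alpha)$. Unless $\xi\in\{2,3,\dots\}$, the worst-case relative counting error, minimized over all fixed geometries, frequency bins and algorithms, converges to $1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$ as $N\to\infty$. Here $T_k$ is the Chebyshev polynomial of degree $k=\max(1,\lfloor\xi\rfloor)$. An enumerator that multiplies independently averaged periodograms attains this limit. Throughout this regime, exact enumeration and localization are impossible in the worst case.

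## I. Introduction

Minimum redundancy, nested and coprime arrays obtain on the order of $N^2$ co-array lags from $N$ sensors, and can therefore resolve more sources than sensors [1]–[3]. Their processors usually begin by estimating the number of sources $D$. The classical information criteria [4] and their random matrix refinements [5] were derived for a Wishart sample covariance matrix with $D<N$. They do not cover the augmented covariance matrix of a sparse array. Liu and Buck [6] singled out the case that matters in acoustics, where the sources outnumber the sensors and snapshots are also scarce. They averaged spatial periodograms across frequency and introduced the MDLgap criterion. They proved it consistent for equal signal eigenvalues in the large snapshot limit, and asked what dynamic range of source powers it tolerates. Behind their work lies a question about every possible algorithm: how well can sources be counted with a given number of sensors, number of snapshots and dynamic range?

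Earlier results do not answer this question. The underdetermined enumerators of [6]–[8] rely on large snapshot arguments and simulations. The nonasymptotic co-array analysis of [9] concerns a bounded number of sources. For random sensing matrices, Ramesh, Murthy and Tyagi [10] showed that recovering the support requires $(D/N)^2$ observations, up to a logarithm. In other settings, a summary can be learned sooner than the object it summarizes. Kong and Valiant [11] estimate a covariance spectrum from few samples through unbiased moment estimates, but they observe every coordinate. Polynomial approximation and moment-matching priors give optimal rates for nonsmooth functionals and for support size [12]–[14], in models where each unknown is observed separately. An array mixes all the sources in every measurement, and its geometry controls the mixing.

We find the limiting minimax relative error for uncorrelated, separated, spectrally flat Gaussian sources of bounded dynamic range, when all sizes grow as powers of $N$. The error falls along a staircase, with one step for each moment of the source powers that becomes estimable. For example, a nested array counts on the order of $N^2$ sufficiently separated sources within a known 3 dB range to 6% from $O(N)$ observations, and to 1.1% from $O(N^{4/3})$. Locating them takes $N^{2-o(1)}$ observations in the worst case.

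The polynomial and moment-matching strategy comes from [12]–[14], and the use of independent samples to remove bias is in the spirit of [11]. Three ingredients are new. Products of averaged periodograms estimate the power moments uniformly over off-grid scenes. A moment-matching inequality handles Gaussian covariance models whose likelihood does not factor over the unknowns. Finally, a small set of compensating sources cancels whatever a given geometry measures unusually well, which makes the converse valid for every linear array.

## II. Problem Formulation

### A. Wideband Signal Model

A *design* consists of at most $N$ real sensor positions $d_n$ and $K$ normalized frequencies $f_1,\dots,f_K$, with repetitions allowed. Thus $K$ is the number of snapshots times the number of frequency bins, and narrowband processing is included. Positions are measured in half wavelengths at $f=1$. The steering vector at directional cosine $u$ has entries $[\mathbf a_l(u)]_n=e^{-\mathrm i\pi f_ld_nu}$. The observations are independent, with

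$$\mathbf x_l\sim CN(\mathbf 0,\mathbf R_l),\qquad \mathbf R_l=\sum_{i=1}^Dp_i\,\mathbf a_l(u_i)\mathbf a_l^H(u_i)+\sigma^2\mathbf I. \tag{1}$$

A *scene* is a collection of $D\ge1$ sources satisfying

$$1\le p_i\le\kappa,\qquad |u_i|\le1-\Delta/2,\qquad |u_i-u_{i'}|\ge\Delta\quad(i\ne i'). \tag{2}$$

A scene has at most $G=\lfloor2/\Delta\rfloor$ sources. The dynamic range $\kappa>1$ and the noise power $\sigma^2>0$ are fixed and known.

### B. The Minimax Enumeration Error

The risk of an enumerator $\hat D$ is

$$\mathcal R(\hat D)=\sup_{\text{scenes}}E|\hat D-D|/D.$$

Let $\mathcal R^*$ be its infimum over all enumerators and all designs. Designs are deterministic and chosen before the data arrive. Define

$$z(p)=\frac{\kappa+1-2p}{\kappa-1},\qquad \varepsilon_k=\frac1{T_k(z(0))},$$

where $T_k(\cos\vartheta)=\cos k\vartheta$. The sequence $\varepsilon_k$ decreases to zero.

**Theorem 1.** *Assume (1) and (2). Fix $\beta>1$ and $\alpha>0$, and let $N\to\infty$ with $G=N^{\beta+o(1)}$ and $K=N^{\alpha+o(1)}$. If $\alpha<2\beta-2$ and $\xi=\beta/(2\beta-2-\alpha)$ is not in $\{2,3,\dots\}$, then*

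$$\mathcal R^*\to\varepsilon_k,\qquad k=\max(1,\lfloor\xi\rfloor).$$

*If $\alpha\ge2\beta-2$, then $\mathcal R^*\to0$.*

Thus the step down to $\varepsilon_k$, for $k\ge2$, occurs at $KN^2=G^{2-1/k+o(1)}$. Section III proves the upper bound and Section IV the lower bound.

## III. Proposed Source Enumeration Scheme

The scheme averages periodograms within $k$ disjoint groups, multiplies the averages to estimate the moments $m_j=\sum_ip_i^j$, and combines the moments linearly. In this section $C$ denotes constants that depend only on $k$, $\kappa$, an upper bound on $\sigma^2$, and fixed windows and exponents.

### A. Spatial Periodogram Products

Fix a smooth even window $w\ge0$ with $\int w=1$ that is positive exactly on $1/4<|y|<1$. Let

$$\phi(v)=\int w(y)e^{\mathrm i\pi vy}dy,\qquad I_j=\int\phi^j=2w^{*j}(0).$$

Then $\phi$ is real and $|\phi(v)|\le C/(1+v^2)$. Also $I_j>0$ for $j\ge2$, because zero is a sum of $j$ points at which $w>0$.

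Let $P$ be an integer, which will be the co-array length, with $\gamma=P\Delta\ge4$. Put $Q=P/2$. The ideal spatial spectrum is

$$S_0(u)=\sum_ip_i\,\phi(Q(u-u_i))\,\mathbf 1\{|u-u_i|<\Delta/2\}.$$

Function norms are taken on $[-1,1]$. We have $\|S_0\|_\infty\le C$ and $\|S_0\|_1\le CD/P$.

From the data we form $F\ge k$ disjoint *frames* of $M$ observations each. A frame yields a real periodogram $t=J\mathbf X$, where $\mathbf X$ is the list of its matrices $\mathbf x_l\mathbf x_l^H$ and $J$ is a real-linear map. Section III-C constructs maps with the following two properties, for a redundancy parameter $\eta>0$:

$$Et=S_0+e,\qquad \|e\|_\infty\le C,\qquad \|e\|_1\le\frac{CD}{P\gamma}, \tag{3}$$

$$\operatorname{rank}J\le CP,\qquad \|J\mathbf X\|_\infty^2\le\frac{C\|\mathbf X\|_F^2}{\eta P},\qquad \|J\mathbf X\|_2^2\le\frac{C\|\mathbf X\|_F^2}{\eta P^2}. \tag{4}$$

Property (4) is required for all lists of Hermitian matrices.

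Let $\bar t_1,\dots,\bar t_k$ be the average periodograms of $k$ disjoint groups of $\lfloor F/k\rfloor$ frames. Set

$$\hat m_1=\frac1K\sum_l|[\mathbf x_l]_1|^2-\sigma^2,\qquad \hat m_j=\frac Q{I_j}\int_{-1}^1\bar t_1(u)\cdots\bar t_j(u)\,du\quad(2\le j\le k).$$

**Lemma 1.** *Assume (3) and (4). Let $\Lambda\ge\max_l\|\mathbf R_l\|$ and $v=\Lambda^2/(\eta PF)$. For $1\le j\le k$,*

$$\frac{E(\hat m_j-m_j)^2}{D^2}\le C\left[\frac1K+\frac1{\gamma^2}+\frac vD+\min\Big(\frac P{D^2},\frac{MN^2}{\Lambda^2}\Big)\sum_{a=2}^kv^a\right]. \tag{5}$$

*Proof.* The estimate $\hat m_1$ is unbiased with variance $(m_1+\sigma^2)^2/K$. Now let $j\ge2$, and write $\bar t_g=S_g+Z_g$ with $S_g=E\bar t_g$.

The terms of $S_0$ have disjoint supports in $[-1,1]$, so $Q\int S_0^j=m_j(I_j+O(1/\gamma))$. By (3), replacing the factors one at a time gives $\|S_1\cdots S_j-S_0^j\|_1\le CD/(P\gamma)$. The groups are independent, so the bias is at most $CD/\gamma$.

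For Hermitian $\mathbf Y,\mathbf Y'$, the covariance of $\mathbf x_l^H\mathbf Y\mathbf x_l$ and $\mathbf x_l^H\mathbf Y'\mathbf x_l$ is $\operatorname{tr}(\mathbf Y\mathbf R_l\mathbf Y'\mathbf R_l)$. The covariance operator of $\mathbf x_l\mathbf x_l^H$ therefore has norm at most $\Lambda^2$. Its Hilbert–Schmidt norm is $\|\mathbf R_l\|_F^2\le\Lambda\operatorname{tr}\mathbf R_l\le C\Lambda ND$. For a frame these bounds become $\Lambda^2$ and $C\sqrt M\Lambda ND$. Applying (4) and averaging over frames, the covariance kernel $\Gamma_g$ of $Z_g$ satisfies

$$\sup|\Gamma_g|\le Cv,\qquad \|\Gamma_g\|_{\rm op}\le\frac{Cv}P,\qquad \|\Gamma_g\|_{\rm HS}\le\frac{Cv}P\min\Big(\sqrt P,\frac{\sqrt MND}\Lambda\Big).$$

The term $\sqrt P$ uses the rank bound for each frame.

The centered estimate is the sum, over nonempty $\mathcal A\subseteq\{1,\dots,j\}$, of the uncorrelated terms

$$\frac Q{I_j}\int Y_{\mathcal A}\prod_{g\in\mathcal A}Z_g,\qquad Y_{\mathcal A}=\prod_{g\le j,\ g\notin\mathcal A}S_g.$$

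Such a term has variance

$$\frac{Q^2}{I_j^2}\iint Y_{\mathcal A}(u)Y_{\mathcal A}(u')\prod_{g\in\mathcal A}\Gamma_g(u,u')\,du\,du'.$$

If $|\mathcal A|=1$, then $\|Y_{\mathcal A}\|_2^2\le CD/P$, and the operator bound gives variance at most $CvD$. If $|\mathcal A|=a\ge2$, apply Cauchy–Schwarz to two kernels and the uniform bounds to all other factors. This gives $Cv^a\min(P,MN^2D^2/\Lambda^2)$. Summing proves (5). ∎

### B. Source Enumeration

The polynomial $1-\varepsilon_kT_k(z(p))$ vanishes at $p=0$, so it equals $\sum_{j=1}^k\zeta_jp^j$ for some coefficients $\zeta_j$. It lies within $\varepsilon_k$ of one on $[1,\kappa]$. The proposed enumerator and its error bound are

$$\hat D_k=\sum_{j=1}^k\zeta_j\hat m_j,\qquad |\hat D_k-D|\le\varepsilon_kD+C\max_j|\hat m_j-m_j|. \tag{6}$$

For $k=1$ no periodogram is needed, and every design gives $\mathcal R(\hat D_1)\le\varepsilon_1+C/\sqrt K$.

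The next guarantee covers minimum redundancy arrays, nested arrays and the coprime arrays of [3], all with $P$ of order $N^2$.

**Theorem 2.** *Assume (1) and (2), and let $k\ge2$. Suppose the sensors occupy integers in $[0,2P]$ whose differences include $1,\dots,P-1$, all frequencies lie in $[1/2,1]$, and $P\Delta\ge4$. If $K\ge\max(k,N^{2-2/k})$, then the periodogram (7) below gives*

$$\mathcal R(\hat D_k)\le\varepsilon_k+\frac C{P\Delta}+C\sqrt{\frac{N^{2-2/k}}K}.$$

### C. Achievability Proof

Let $k\ge2$. The proof has three cases, according to how $G$ compares with $N^2$. The first case proves Theorem 2.

*Case 1: Standard sparse arrays.* Each observation is a frame, so $M=1$ and $F=K$. Let $\hat r(\tau)$ be the average of $[\mathbf X]_{nn'}$ over the pairs with $d_n-d_{n'}=\tau$. Let $\eta$ be any positive lower bound on the number of such pairs for $0<\tau<P$. At frequency $f$ define

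$$t(u)=\frac fQ\sum_{|\tau|<P}w(f\tau/Q)\,\hat r(\tau)e^{\mathrm i\pi f\tau u}. \tag{7}$$

We have $\sum_{0<|\tau|<P}|\hat r(\tau)|^2\le\|\mathbf X\|_F^2/\eta$. Cauchy–Schwarz, and Parseval's identity on a period $2/f\ge2$, then give (4).

The window removes lag zero, and with it the noise mean. Poisson summation gives

$$Et(u)=\sum_i\sum_{h\in\mathbb Z}p_i\,\phi\big(Q(u-u_i+2h/f)\big).$$

The points $u_i-2h/f$ are $\Delta$-separated, and those with $h\ne0$ are at least $\Delta/2$ from $[-1,1]$. Hence $e$ consists of the terms centered at least $\Delta/2$ from $u$. It follows that $\|e\|_\infty\le C/\gamma^2$ and $\|e\|_1\le\kappa D\int_{|y|\ge\Delta/2}|\phi(Qy)|dy$, which proves (3).

The large sieve [15] states that the matrix $[e^{2\pi\mathrm i d\omega_i}]$, with $d$ ranging over $H$ consecutive integers and the $\omega_i$ separated by $\delta$ modulo one, has squared norm at most $H+1/\delta$. The points $fu_i/2$ are separated by $\Delta/4\ge1/P$, so $\|\mathbf R_l\|\le CP$. Together with the trace bound, this permits

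$$\Lambda=C\min(P,ND). \tag{8}$$

Take $\eta=1$ and note that $P\le N^2$. Then $v\le CP/K$, $v/D\le CN/K$, and

$$\frac{N^2v^a}{\Lambda^2}=\frac{N^2v^{a-1}}{PK}\le C\Big(\frac{N^{2-2/a}}K\Big)^a.$$

Theorem 2 follows from (5) and (6).

*Case 2: Redundant arrays, $1<\beta<2$.* Put $P=\lceil\Delta^{-1}\log N\rceil$. Keep each position in $\{0,\dots,2P-1\}$ independently with probability $N/(4P)$. With probability tending to one, at most $N$ are kept. Each lag $0<\tau<P$ is realized by at least $P/2$ disjoint pairs of positions. By the binomial Chernoff bound, $\eta=N^2/(64P)$ is valid except with probability $Pe^{-N^2/(256P)}\to0$.

We use the following consequence of the theorem of Rudelson and Vershynin [16], in which $C_0$ is an absolute constant. Keep the rows of the $n\times n$ Fourier matrix with unimodular entries independently, with a common probability and expected number $m\ge C_0r\log^4n$. Then, with probability at least $3/4$, every submatrix of $r$ columns has squared norm at most $C_0m$.

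Take $n=2P$ and split any $D$ columns into blocks of size of order $N/\log^4P$. Their squared norm is at most $C(N+D)\log^4P$.

This bound extends off the grid. The nearest multiples of $1/(2P)$ to the points $fu_i/2$ are distinct modulo one, and the offsets $o_i$ are at most $1/(4P)$ in magnitude. Expand $e^{-2\pi\mathrm i d_no_i}$ in a power series. Its $h$th term multiplies the grid matrix on both sides by diagonal matrices, at a total cost of at most $\pi^h/h!$ in norm. The norm therefore grows by a factor of at most $e^\pi$.

Fix an array with all these properties and use (7), with any frequencies in $[1/2,1]$. We may take $\Lambda=C(N+D)\log^4P$, so $v\le C(1+D/N)^2K^{-1}\log^8P$. Put

$$x=\Big(1+\frac{P^{2-1/k}}{N^2}\Big)\frac{\log^8P}K.$$

If $D\le N$, then $v\le Cx$ and $N^2/\Lambda^2\le C$. If $N<D\le P$, then $v/D\le Cx$ and $Pv^a/D^2\le Cx^a$ for $2\le a\le k$. Thus (5) tends to zero uniformly over scenes whenever $x\to0$.

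*Case 3: More sources than sensor pairs, $\beta>2$.* Here frequency diversity fills the holes of the co-array, as in [17], [18]. Start from a nested array on $[0,B]$ that has every lag $1,\dots,B$, where $B\ge32$ is of order $N^2$. Dilate it by

$$s=\lceil\log N/(B\Delta)\rceil=N^{\beta-2+o(1)},$$

and put $P=sB$. A frame has one observation at each of the $M=32s$ frequencies $1-m/(2P)$, $0\le m<M$. These lie in $[1/2,1]$, and $F=\lfloor K/M\rfloor$.

Choose a smooth $\chi$ supported in $[-1,1]$ whose integer translates sum to one. Put

$$w_b(\tau)=\mathbf 1\{\tau>0\}\,w(\tau/Q)\,\chi(\tau/s-b+1).$$

This function is supported in $[s(b-2),sb]$, and it vanishes identically unless $B/8\le b\le B$. For these $b$, the baseline $sb$ samples the effective lags

$$\tau_{bm}=sb-mh_b,\qquad h_b=sb/(2P)\in[1/16,1/2].$$

Since $Mh_b\ge2s$, we have $w_b(\tau_{bm})=0$ for every integer $m$ outside $[0,M)$. With $\hat r_m$ denoting the lag averages in bin $m$, define

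$$t(u)=\frac2Q\operatorname{Re}\sum_{b,m}h_bw_b(\tau_{bm})\,\hat r_m(sb)\,e^{\mathrm i\pi\tau_{bm}u}.$$

To compute $Et$, apply Poisson summation in $m$. The unaliased terms add to $\sum_ip_i\phi(Q(u-u_i))$. The $q$th alias evaluates $\int w_b(\tau)e^{\mathrm i\pi\tau y}d\tau$ at $y=u-u_i+2q/h_b$, where $|y|\ge2|q|$. Integration by parts bounds it by $C_rs^{1-r}|q|^{-r}$ for any fixed $r\ge2$. All aliases together contribute $O(Ds^{-r})$. Choosing $r$ with $s^{-r}\le P^{-2}$, and bounding the tails as in Case 1, proves (3).

There are at most $MB=32P$ terms, with weights at most $C/P$. This gives the first two parts of (4) with $\eta=1$. Within each residue class of $b$ modulo three, the lags with nonzero weight are $1/16$-separated. For $\delta$-separated real $\tau$, the continuous large sieve [15] gives

$$\int_{-1}^1\Big|\sum_\tau c_\tau e^{\mathrm i\pi\tau u}\Big|^2du\le C(1+1/\delta)\sum_\tau|c_\tau|^2,$$

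which proves the last part of (4).

The choice (8) is still valid, and $MN^2\le CP$. Hence

$$\frac vD\le\frac{C\sqrt P}F,\qquad \frac{MN^2v^a}{\Lambda^2}\le\frac{CP^{a-1}}{F^a}.$$

Thus (5) tends to zero uniformly when $KN^2/P^{2-1/k}\to\infty$.

Now suppose $\alpha>\beta(2-1/k)-2$. In Cases 2 and 3 we have $P=N^{\beta+o(1)}$ and $\gamma\to\infty$, so (6) gives $\limsup\mathcal R^*\le\varepsilon_k$. For $\beta=2$, apply Case 3 with $\lfloor N^{1-\delta}\rfloor$ sensors and a small fixed $\delta>0$. When $\alpha<2\beta-2$, the supposed inequality is equivalent to $k<\xi$. When $\alpha\ge2\beta-2$, it holds for every $k$. Together with the bound for $\hat D_1$, this proves all the upper bounds in Theorem 1. ∎

### D. Unknown Power Level

For even $k=2r$, the same accuracy is available without knowing the power level. Suppose the powers lie in $[p,\kappa p]$, with $p$ unknown and $\sigma^2/p$ bounded. Put $\hat p=\hat m_2/\hat m_1$ and

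$$\tilde D=(1+\varepsilon_k)\max_{|c_j|\le C_1}\Big\{2\sum_{j=1}^rc_j\frac{\hat m_j}{\hat p^{\,j}}-\sum_{j,j'=1}^rc_jc_{j'}\frac{\hat m_{j+j'}}{\hat p^{\,j+j'}}\Big\}.$$

This statistic does not depend on the unit of power, so we may take $p=1$. If (5) tends to zero, then $\hat p\in[1/2,2\kappa]$ with probability tending to one. Replacing each $\hat m_j$ by $m_j$, with $\hat p$ held fixed, then changes the braces by $o(D)$ in probability.

After this replacement the braces equal $\sum_i(1-g(p_i)^2)$, where $g(y)=1-\sum_jc_j(y/\hat p)^j$. This sum is at most $D$. It is at least $(1-\varepsilon_r^2)D$ for $g=\varepsilon_rT_r\circ z$, which is feasible when $C_1=C_1(\kappa,r)$ is large. The identity $T_{2r}=2T_r^2-1$ gives $(1+\varepsilon_k)(1-\varepsilon_r^2)=1-\varepsilon_k$. Hence $|\tilde D-D|/D\le\varepsilon_k+o(1)$ in probability.

## IV. Converse for Arbitrary Linear Arrays

This section shows that no fixed design or algorithm improves on the staircase, however weak the noise.

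**Theorem 3.** *Assume (1) and (2), with $\kappa>1$ and any $\sigma^2>0$.*

*(a) For $k\ge1$ and $\varepsilon<\varepsilon_k$, there are $c,G_0>0$ depending only on $\kappa,k,\varepsilon$ such that $\mathcal R^*\ge\varepsilon$ whenever $G\ge G_0$ and*

$$KN^2\log G\le c\,G^{2-1/(k+1)}. \tag{9}$$

*(b) Fix $\delta>0$, and let $KN^2\le G^{2-\delta}$ with $G$ sufficiently large. For every design there are a scene and at least $G/2$ further directions, any of which may be occupied subject to (2), with the following property. Whatever occupies the others, adding a source at any one of them changes the law of the data by $O(\kappa G^{-\delta/2})$ in total variation.*

Part (b) applies whenever $\alpha<2\beta-2$. In that regime, no rule decides the occupancy of one of these directions, or returns $D$ exactly, with worst-case success probability above $1/2+o(1)$.

### A. Moment Matching for Covariance Perturbations

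Write $E_{\boldsymbol\Sigma}$ for expectation under $CN(\mathbf 0,\boldsymbol\Sigma)$.

**Lemma 2.** *Let $\boldsymbol\Sigma\succ0$, let $\mathbf E_1,\dots,\mathbf E_n$ be Hermitian, and put $\mathbf H_j=\boldsymbol\Sigma^{-1/2}\mathbf E_j\boldsymbol\Sigma^{-1/2}$. Suppose $\|\sum_jc_j\mathbf H_j\|_F^2\le\rho\|\mathbf c\|^2$ for all real $\mathbf c$, where $\kappa^2\rho\le1/2$. Let $\omega_1,\dots,\omega_n$ be finitely supported signed measures on $[-\kappa,\kappa]$, each of total mass at most two in absolute value, that annihilate polynomials of degree at most $k$, where $k\ge0$. Then every statistic $0\le\psi\le1$ satisfies*

$$\Big|\sum_j\int E_{\boldsymbol\Sigma+y\mathbf E_j}\psi\;\omega_j(dy)\Big|^2\le8n(\kappa^2\rho)^{k+1}.$$

*Proof.* Whiten the data so that $\boldsymbol\Sigma=\mathbf I$. Let $L_{\mathbf H}$ be the likelihood ratio of $CN(\mathbf 0,\mathbf I+\mathbf H)$ to $CN(\mathbf 0,\mathbf I)$. For Hermitian $\mathbf H,\mathbf H'$ of norm less than one, Gaussian integration gives

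$$E_{\mathbf I}L_{\mathbf H}L_{\mathbf H'}=\det(\mathbf I-\mathbf H\mathbf H')^{-1}=\sum_{m\ge0}\operatorname{tr}\big(\boldsymbol\Pi_m\mathbf H^{\otimes m}\mathbf H'^{\otimes m}\big).$$

Here $\boldsymbol\Pi_m$ is the orthogonal projection onto symmetric tensors. The second equality is the generating series of the complete symmetric polynomials in the eigenvalues of $\mathbf H\mathbf H'$.

Put

$$S=\sum_j\int L_{y\mathbf H_j}\,\omega_j(dy),\qquad c_{jm}=\int y^m\omega_j(dy),\qquad \mathbf M_m=\sum_jc_{jm}\mathbf H_j^{\otimes m}.$$

Each $\mathbf M_m$ is Hermitian, and it vanishes for $m\le k$. Therefore

$$E_{\mathbf I}S^2=\sum_{m>k}\operatorname{tr}(\boldsymbol\Pi_m\mathbf M_m^2)\le\sum_{m>k}\operatorname{tr}\mathbf M_m^2=\sum_{m>k}\sum_{j,j'}c_{jm}c_{j'm}(\operatorname{tr}\mathbf H_j\mathbf H_{j'})^m.$$

The Gram matrix $[\operatorname{tr}\mathbf H_j\mathbf H_{j'}]$ has norm at most $\rho$. Its $m$th entrywise power is a principal submatrix of its $m$th tensor power, and so has norm at most $\rho^m$. Since $|c_{jm}|\le2\kappa^m$, we obtain $E_{\mathbf I}S^2\le4n\sum_{m>k}(\kappa^2\rho)^m$. The quantity to be bounded is $|E_{\mathbf I}\psi S|^2\le E_{\mathbf I}S^2$. ∎

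### B. Compensating Sources

Lemma 2 requires a bound on every linear combination of the perturbations. A dense subarray, for instance, measures the total power in a wide beam too well for such a bound to be useful. We now cancel these combinations for an arbitrary design. Fix $0<\theta\le1/10$, and assume $KN^2\le G^{2-\delta}$ with $G$ large.

Take the sites $u_j=-1+(j-\tfrac12)\Delta$ for $1\le j\le G$. Write $\mathbf a_{lj}=\mathbf a_l(u_j)$ and

$$\mathbf C_l=\sigma^2\mathbf I+\sum_{j=1}^G\mathbf a_{lj}\mathbf a_{lj}^H.$$

Let $\mathcal E$ contain the first and last $h=\lceil\theta G\rceil$ sites, and call the others interior. Every interior site satisfies

$$\mathbf a_{lj}^H\mathbf C_l^{-1}\mathbf a_{lj}\le N/h. \tag{10}$$

This is a discrete analogue of an inequality for exponential sums in [19]. To prove it, let $\mathbf C'=\sigma^2\mathbf I+\sum_{i\le h}\mathbf a_{li}\mathbf a_{li}^H$. The $h$ numbers $\mathbf a_{li}^H\mathbf C'^{-1}\mathbf a_{li}$ sum to at most $N$, so one of them, with index $i$, is at most $N/h$. Translation by $j-i$ sites multiplies all steering vectors by one diagonal unitary matrix. The translated window lies within the $G$ sites, so the translated $\mathbf C'$ is at most $\mathbf C_l$. This proves (10).

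For interior $j$, let $\mathbf v_j$ be the block diagonal matrix with blocks $\mathbf C_l^{-1/2}\mathbf a_{lj}\mathbf a_{lj}^H\mathbf C_l^{-1/2}$, $1\le l\le K$. Regard the $\mathbf v_j$ as vectors in their real span, with the Frobenius inner product. This space has dimension at most $G$. By (10),

$$\|\mathbf v_j\|^2\le\mu^2:=\frac{KN^2}{\theta^2G^2}.$$

Put $A=48\kappa^2/(\theta^2(\kappa-1)^2)$ and $\lambda=A\mu^2\log G$.

We use the matrix Chernoff inequality [20] in a form familiar from ridge leverage sampling [21]. Let $\mathbf M=\mathbf M_0+\sum_j\mathbf z_j\mathbf z_j^H\succ0$ have dimension $d$, with $\mathbf M_0\succeq0$ and $\mathbf z_j^H\mathbf M^{-1}\mathbf z_j\le r$. If each $j$ is kept independently with probability $\theta$, then

$$\theta\mathbf M_0+\sum_{j\text{ kept}}\mathbf z_j\mathbf z_j^H\succeq\frac\theta2\mathbf M$$

except with probability $de^{-\theta/(8r)}$.

Sample the interior sites in this way to obtain a set $\mathcal H$, and let $\mathcal J$ be the remaining interior sites. Apply the inequality to each $\mathbf C_l$, with the noise and $\mathcal E$ placed in $\mathbf M_0$. Apply it also to $\lambda\mathbf I+\sum_j\mathbf v_j\mathbf v_j^T$. The total failure probability is at most

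$$KNe^{-\theta^2G/(8N)}+G^{1-A\theta/8}=o(1).$$

By Markov's inequality, $|\mathcal H|\le2\theta G$ with probability at least $1/2$. We can therefore fix $\mathcal H$ so that $n:=|\mathcal J|\ge(1-5\theta)G$ and

$$\sigma^2\mathbf I+\sum_{j\in\mathcal E\cup\mathcal H}\mathbf a_{lj}\mathbf a_{lj}^H\succeq\frac\theta2\mathbf C_l\quad\text{for all }l, \tag{11}$$

$$\mathbf B:=\theta\lambda\mathbf I+\mathbf V_{\mathcal H}\mathbf V_{\mathcal H}^T\succeq\frac\theta2\mathbf V_{\mathcal J}\mathbf V_{\mathcal J}^T.$$

Here $\mathbf V_{\mathcal H}$ and $\mathbf V_{\mathcal J}$ have the corresponding $\mathbf v_j$ as columns.

Define the compensation matrix $\mathbf W=\mathbf V_{\mathcal H}^T\mathbf B^{-1}\mathbf V_{\mathcal J}$, with rows $\mathbf W_i$. Then

$$\mathbf V_{\mathcal J}-\mathbf V_{\mathcal H}\mathbf W=\theta\lambda\mathbf B^{-1}\mathbf V_{\mathcal J}.$$

The bounds $\|\mathbf B^{-1/2}\|^2\le1/(\theta\lambda)$ and $\|\mathbf B^{-1/2}\mathbf V_{\mathcal J}\|^2\le2/\theta$ give

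$$\|\mathbf V_{\mathcal J}-\mathbf V_{\mathcal H}\mathbf W\|^2\le2\lambda,\qquad \|\mathbf W_i\|^2\le\frac2{\theta^2A\log G}. \tag{12}$$

The first bound will make the compensated perturbations hard to observe. The second will keep the compensating powers within the dynamic range.

### C. Proof of the Converse

*Part (a).* Take $c\le1$, so that Section IV-B applies with $\delta=1/(k+1)$.

*Two power distributions.* Let $1=y_0<\dots<y_k=\kappa$ satisfy $T_k(z(y_i))=(-1)^i$. For polynomials $g$ of degree at most $k$, Lagrange interpolation gives

$$g(0)=\sum_i\ell_ig(y_i),\qquad \ell_i=\prod_{i'\ne i}\frac{y_{i'}}{y_{i'}-y_i}.$$

The sign of $\ell_i$ is $(-1)^i$. Choosing $g$ to be $T_k\circ z$ or a monomial shows that

$$\sum_i|\ell_i|=1/\varepsilon_k,\qquad \sum_i\ell_i=1,\qquad \sum_i\ell_iy_i^m=0\quad(1\le m\le k).$$

Let $\nu_1$ put mass $\varepsilon_k|\ell_i|$ on $y_i$ for even $i$, and let $\nu_0$ do so for odd $i$. Complete each to a probability measure by an atom at zero. The two measures share their moments through order $k$, and in particular their mean $\bar q$. Their masses on $[1,\kappa]$ are $(1+\varepsilon_k)/2$ and $(1-\varepsilon_k)/2$, respectively. For $0\le t\le1$ put $\nu_t=(1-t)\nu_0+t\nu_1$.

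*Random scenes.* Given $\mathbf q\in\{0,y_0,\dots,y_k\}^{\mathcal J}$, assign powers as follows:

- A site of $\mathcal E$ has power one.
- A site $j\in\mathcal J$ has power $q_j$, where zero means that it is empty.
- A site $i\in\mathcal H$ has power $(1+\kappa)/2-\mathbf W_i(\mathbf q-\bar q\mathbf 1)$.

Call $\mathbf q$ *admissible* if $\|\mathbf W(\mathbf q-\bar q\mathbf 1)\|_\infty\le(\kappa-1)/2$, and *safe* if this norm is at most $(\kappa-1)/4$. An admissible $\mathbf q$ defines a scene with $D(\mathbf q)=G-n+|\{j:q_j\ne0\}|$ sources. By (12), for large $G$, changing one coordinate of a safe vector leaves it admissible. Hoeffding's inequality and (12) give, for every $t$,

$$\nu_t^{\otimes n}(\text{not safe})\le2G\exp\Big(-\frac{(\kappa-1)^2\theta^2A\log G}{16\kappa^2}\Big)=2G^{-2}. \tag{13}$$

The covariance $\boldsymbol\Sigma(\mathbf q)$ of the stacked data is affine in $\mathbf q$. Let $\mathbf E_j$ be its derivative in $q_j$, and let $\mathbf C$ be block diagonal with blocks $\mathbf C_l$. Then $\mathbf C^{-1/2}\mathbf E_j\mathbf C^{-1/2}$ is column $j$ of $\mathbf V_{\mathcal J}-\mathbf V_{\mathcal H}\mathbf W$. For admissible $\mathbf q$, (11) gives $\boldsymbol\Sigma(\mathbf q)\succeq\theta\mathbf C/2$. By (12) and (9), the hypothesis of Lemma 2 holds at $\boldsymbol\Sigma(\mathbf q)$, for large $G$, with

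$$\rho=8\lambda/\theta^2\le8A\theta^{-4}c\,G^{-1/(k+1)}.$$

*Interpolation.* Let $\hat D$ have risk $r\le1$, since otherwise there is nothing to prove. Clipping $\hat D$ to $[0,G]$ does not increase its risk. Define $\Psi(\mathbf q)=E_{\boldsymbol\Sigma(\mathbf q)}\hat D/G$ for admissible $\mathbf q$, and $\Psi(\mathbf q)=0$ otherwise. Put $\bar\Psi(t)=\int\Psi\,d\nu_t^{\otimes n}$. The product rule gives

$$\bar\Psi'(t)=\int\Big[\sum_{j\in\mathcal J}\int\Psi(\mathbf q^{j\to y})\,(\nu_1-\nu_0)(dy)\Big]\nu_t^{\otimes n}(d\mathbf q),$$

where $\mathbf q^{j\to y}$ has coordinate $j$ replaced by $y$.

For safe $\mathbf q$, apply Lemma 2 to the bracket, with $\psi=\hat D/G$ and with $\omega_j$ equal to $\nu_1-\nu_0$ translated by $-q_j$. For other $\mathbf q$ the bracket is at most $G$ in magnitude. With (13), this yields

$$|\bar\Psi(1)-\bar\Psi(0)|\le\delta_c+\frac2G,\qquad \delta_c=\sqrt8\,\big(8A\kappa^2\theta^{-4}c\big)^{(k+1)/2}. \tag{14}$$

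*The risk.* The mean counts under the two priors are

$$D_1=G-n+n(1+\varepsilon_k)/2,\qquad D_0=G-n+n(1-\varepsilon_k)/2.$$

For admissible $\mathbf q$ we have $|G\Psi(\mathbf q)-D(\mathbf q)|\le rD(\mathbf q)$. Hence $G\bar\Psi(1)\ge(1-r)D_1-2/G$ and $G\bar\Psi(0)\le(1+r)D_0$. Combining these bounds with (14) gives

$$r\ge\frac{(1-5\theta)\varepsilon_k-\delta_c-4/G}{1+5\theta}.$$

Choose $\theta$ small, then $c$ small, then $G_0$ large. The right side then exceeds $\varepsilon$.

*Part (b).* Take $\theta=1/10$ and place unit sources on $\mathcal E\cup\mathcal H$. The further directions are the $n\ge G/2$ sites of $\mathcal J$. However they are occupied, (11) gives $\boldsymbol\Sigma\succeq\theta\mathbf C/2$. To add a source of power $p\le\kappa$ at one site, apply Lemma 2 with a single perturbation, $k=0$, $\rho=4\mu^2/\theta^2$, and $\omega$ the difference of the unit masses at $p$ and $0$. The total variation distance is $O(\kappa\mu)=O(\kappa G^{-\delta/2})$. ∎

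In Theorem 1, $k=\max(1,\lfloor\xi\rfloor)$ satisfies $k+1>\xi$. This is equivalent to $\alpha+2<\beta(2-1/(k+1))$. Condition (9) therefore holds for large $N$, so $\liminf\mathcal R^*\ge\varepsilon_k$. This completes the proof of Theorem 1. ∎

## V. Numerical Examples

Consider a nested array with $G=N^{2+o(1)}$ and $P\Delta\to\infty$. By Theorems 2 and 3, it attains the following limiting errors, and no fixed linear array of $N$ sensors does better. The entries are values of $\varepsilon_k$, not simulation results.

| $K=N^\alpha$ | $k$ | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ |
|---|---|---|---|---|
| $0<\alpha<1$ | 1 | 33.3% | 60.0% | 81.8% |
| $1<\alpha<4/3$ | 2 | 5.88% | 22.0% | 50.3% |
| $4/3<\alpha<3/2$ | 3 | 1.01% | 7.40% | 27.5% |
| $3/2<\alpha<8/5$ | 4 | 0.173% | 2.47% | 14.5% |

For standard sparse arrays the steps are located to within one logarithm. Fix $k\ge2$ and a tolerance $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, and let $P\Delta$ be a sufficiently large constant. For large $N$, the least $K$ that achieves risk $\varepsilon$ satisfies

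$$c\,N^{2-2/k}/\log N\le K\le C\,N^{2-2/k},$$

with constants that now also depend on $\varepsilon$ and $P\Delta$.

The formula for $\varepsilon_k$ also gives the dynamic range that the best enumerator tolerates. On step $k$, the limiting error is below $\varepsilon\in(0,1)$ if and only if

$$\kappa<\coth^2\Big(\frac{\operatorname{arcosh}(1/\varepsilon)}{2k}\Big).$$

## VI. Conclusion

For separated, uncorrelated, spectrally flat Gaussian sources of bounded dynamic range, this paper gives the limiting minimax error of underdetermined enumeration over all fixed linear arrays, away from the transition exponents. The error depends only on the dynamic range and on how many power moments the data can support. Any fixed relative accuracy is reached with polynomially fewer observations than worst-case localization needs, and products of averaged periodograms attain the optimum. The constants in the bounds have not been optimized, so performance on small arrays requires separate study. The behavior at the transitions, the logarithm in (9), correlated sources, and randomized or adaptive designs remain open.
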